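# Tight Bounds on False Sharing in Resource Oblivious Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Cole and Ramachandran showed that their Priority Work Stealing scheduler (PWS) runs a copying version of depth-$n$ matrix multiplication at optimal caching cost, false sharing included, if the cache size $M$ and block size $B$ satisfy $M\ge B^4$. We determine how far this can be improved.

Our lower bounds cover race-free fork-join programs that use stack-allocated arrays and form the classical $n^3$ products. They hold under PWS, randomized work stealing and every greedy scheduler, for worst-case timing of asynchronous cores. For programs with $\tilde O(n)$ span and polylogarithmic nesting depth, an optimal miss count requires a cache of size $\tilde\Omega(B^3)$ if the peak space is $\tilde O(n^2)$, and $\tilde\Omega(B^4)$ if the program is in place. Both bounds are attained under PWS up to logarithmic factors. For the algorithm of Cole and Ramachandran the threshold is exactly $\Theta(B^3)$.

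These results follow from a general trade-off among false sharing, space and sequential cache efficiency. We also show that, among such programs whose nested arrays shrink geometrically, matching the miss bound of their algorithm requires its $\Theta(n^2\log n)$ peak space.

## 1 Introduction

We study $n\times n$ matrix multiplication on a multicore with $p$ cores. Each core has a private cache of $M$ words, and memory is moved in blocks of $B$ words. A write invalidates all other cached copies of its block. Hence two cores that update different words of one block can make it travel back and forth. This is *false sharing*, and the resulting misses are *block misses*. A *resource oblivious* program must keep them few without knowing $p$, $M$ or $B$.

**Tall Caches and Space.** Cole and Ramachandran [4] showed that under PWS several resource oblivious algorithms stay within their sequential cache complexity, provided the input fills the caches and $M\ge\Gamma(B)$. For scans, Strassen's algorithm and FFT, their $\Gamma(B)$ is $B^2$ times logarithmic factors. Their largest requirement is $\Gamma(B)=B^4$, for the algorithm Depth-n-MM.

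Depth-n-MM is the in-place recursion of [8], changed so that each call collects its results in a local array. The change raises the space from $O(n^2)$ to $O(n^2\log p)$. The companion paper [5, Section 3] remarks that this seems necessary for its method, and leaves open whether the in-place algorithm has good block miss bounds. Running all eight recursive products in parallel gives far fewer steals, but takes space $O(p^{1/3}n^2)$.

This raises three questions. Is $B^4$ the right requirement? Must the in-place property be given up? Is the logarithmic factor in space needed?

**Earlier Work.** Parallel cache misses without false sharing are bounded in [9, 6, 10], and upper bounds with false sharing appear in [4, 5]. The sequential lower bound $\Omega(n^3/(B\sqrt M))$ comes from [11, 12]. We know of no earlier lower bound on false sharing for a general class of matrix multiplication algorithms.

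We use several known ideas. Carson et al. [3] proved that cache-oblivious matrix multiplication cannot avoid writes. Blelloch and Gu [1] quantified this for divide-and-conquer algorithms and introduced the elongated recursion used in Section 4. Our Lemma 3.3 is a version of their bounds, proved by the segment method of [11, 12]. Our adversary holds cores just before they write, as in covering and contention arguments [2, 7].

**Our Contributions.** All results are in the model of Section 2, and lower bounds are for worst-case timing. Tildes hide factors polylogarithmic in $n$, or in $B$ for bounds on $\Gamma$.

1. We prove a lower bound for every classical fork-join program (Theorem 3.1). Suppose it has span $T_\infty$, stack space $S$, peak space $hn^2$ and polylogarithmic nesting depth, and is sequentially cache-oblivious to within a factor $K$. Then for $2\le p\le n^2/B$ it can be made to incur
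$$(p-1)\left(\tilde\Omega\!\left(\frac{nB}{K^2\min\{\sqrt S,\;h\sqrt B\}}\right)-T_\infty\right)$$
misses. The main tool, Lemma 3.1, applies to programs for any problem.

2. We match the main term under PWS, up to polylogarithmic factors and with a suitable input layout (Theorem 4.1). Table 1 lists the consequences. The bound $B^4$ in [4] is for the *block wait cost*, which also counts time spent queueing for a block. For that measure we reduce it to $O(B^3\log^2B)$, provided each local array is allocated in whole blocks.

3. We show that a program with $\tilde O(n)$ span and geometrically shrinking arrays needs peak space $\Omega(n^2\log n)$ to match the miss bound of Depth-n-MM (Theorem 5.1).

| Programs | Least $\Gamma(B)$ for an optimal miss count | Least overhead factor over all $M=\Omega(B^2)$, $B\le B_*$ |
|---|---|---|
| Depth-n-MM, as analyzed in [4] | $O(B^4)$ | |
| Depth-n-MM | $\Theta(B^3)$ | |
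| Peak space $\tilde O(n^2)$ | $\tilde\Theta(B^3)$ | $\tilde\Theta(B_*^{1/6})$ |
| In place | $\tilde\Theta(B^4)$ | $\tilde\Theta(B_*^{1/3})$ |

*Table 1: Bounds under PWS for $n^2\ge Mp$. The last two rows range over classical programs with $\tilde O(n)$ span and polylogarithmic nesting depth.*

## 2 Computation Model

### 2.1 Programs and Space

A *task* is one of the following:

- a single node;
- two tasks in series;
- two tasks in parallel, between a fork node and a join node;
- a task together with the declaration of a *local array*, whose *scope* is that task.

A program consists of one task for each input size, and so has a parse tree and a dag. A node reads at most three cells and writes at most one. The dag and the cells named by each node depend only on the input size. Programs are *race-free*: if two nodes access one cell and one of them writes it, they are ordered in the dag.

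The *depth* of a node is the number of nodes on a longest path ending at it. The *span* $T_\infty$ is the largest depth. The *sequential execution* runs the left side of each fork before the right side.

A local array is allocated when the first node of its scope is given to a core, and it is *live* until the scope ends. Scalars and control frames are short local arrays. The input and output arrays are *global*: they count as declared at the root and are always live. A live array occupies fixed consecutive addresses. Our lower bounds allow the run-time system to choose these addresses in any way.

**Definition 2.1.** For a set $\mathcal F$ of arrays, $W(\mathcal F)$ is the number of writes to them. $H(\mathcal F)$ is the largest total length of a subset whose scopes are pairwise nested or parallel. The *peak space* $H$ is this quantity for the set of all arrays.

The *stack space* $S\ge1$ bounds the total length of any chain of local arrays with nested scopes, and the *nesting depth* $\lambda\ge1$ bounds their number. A program is *in place* if $S=\tilde O(1)$.

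Thus $H$ is the memory high-water mark over all schedules and all numbers of cores (see [13]). Section 6.1 treats space bounds for a fixed number of cores.

### 2.2 Schedulers and Misses

A busy core *holds* one ready node and keeps it until executing it. The scheduler gives ready nodes to idle cores. The cores are asynchronous, and a *timing* determines how their steps interleave. A *miss* is an access to a block that is absent from the core's cache. The block wait cost of [4] charges at least one unit for each block miss, so our lower bounds also apply to the total cost considered there.

**Definition 2.2.** A scheduler is *prompt* if the following holds. Whenever a core is idle and some unexecuted node of minimum depth is not held, the scheduler eventually gives a node to an idle core, even if no further node is executed meanwhile.

Every greedy scheduler is prompt, and so is randomized work stealing, with probability 1. A prompt scheduler may know $p$, $M$ and $B$.

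PWS is a work-stealing scheduler that steals in order of priority. We take priorities to be given by depth, and use the implementation in [4, Section 4.7]. There, a steal at depth $d$ is delayed only by a queued task of smaller depth, or by a core that could still create a task of depth at most $d$. We need two consequences.

**(P1)** PWS is prompt.

**(P2)** A task whose first node has depth $d$ is stolen only after all nodes of smaller depth have been executed.

As in [4], the scheduler's own memory traffic is accounted for separately, and we do not count it.

### 2.3 Classical Matrix Multiplication

The global arrays are $X$, $Y$ and $Z=XY$, each of length $n^2$. The lower bounds allow any layout within them.

A program is *classical* if input entries move only by copying, and each triple $(i,j,k)$ has a *chain* of writing nodes as follows. The chain starts at a node, called a *product*, that multiplies $X_{ik}$ by $Y_{kj}$. Each later node reads the value written by its predecessor, and the last node writes the final value of $Z_{ij}$. Chains for different pairs $(i,j)$ are disjoint. The order of summation and the use of temporary arrays are unrestricted.

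**Definition 2.3.** Let $K\ge2$. A classical program is *$K$-efficient* if, with block size 1 and every cache size $M$ with $K^2\le M\le n^2$, its sequential execution incurs at most $Kn^3/\sqrt M$ misses.

A program that is cache-obliviously optimal under any tall cache assumption is $O(1)$-efficient.

## 3 Lower Bounds on Block Misses

This section proves the following theorem.

**Theorem 3.1.** *There is a constant $c>0$ with the following property. Consider a $K$-efficient classical program with peak space $hn^2$, run by a prompt scheduler on $p$ cores, where $2\le p\le n^2/B$. For every cache size, some timing causes at least*
$$(p-1)\left(\frac{c\,nB}{K^2\min\{\sqrt S,\;h\sqrt{\lambda B}\}}-T_\infty\right)$$
*misses.*

We first show that many writes into little space force misses. We then show that a cache-oblivious product must perform many writes.

### 3.1 Forcing Block Misses

**Lemma 3.1.** *In any program, let $\mathcal F$ be a nonempty set of arrays, each of length at least $B$, and let $2\le p\le 2H(\mathcal F)/B$. Under any prompt scheduler and for any cache size, some timing causes at least*
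$$\frac{p-1}{8}\left(\frac{B\,W(\mathcal F)}{H(\mathcal F)}-4T_\infty\right)$$
*misses.*

*Proof.* Let $q=p-1$. Cut each array $A\in\mathcal F$ into $\lceil |A|/B\rceil\le 2|A|/B$ *chunks* of at most $B$ consecutive cells.

We label the chunks so that chunks that can be live together have different labels. This is done by induction on the parse tree. Tasks in series reuse the same labels, tasks in parallel get disjoint labels, and a declared array gets labels that are unused inside its scope. By Definition 2.1, $\lfloor 2H(\mathcal F)/B\rfloor$ labels suffice.

Select the $q$ labels whose chunks receive the most writes. When a chunk with a selected label is allocated, it lies in at most two blocks. Choose one that will receive at least half of the chunk's writes, and *mark* the chunk's writes to that block. In all, at least
$$\frac{qB\,W(\mathcal F)}{4H(\mathcal F)}$$
writes are marked. At any moment, the marked writes held by cores address at most $q$ blocks.

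The adversary repeatedly applies the first applicable rule below.

1. If a core holds an unmarked node, let it execute that node.
2. If two cores hold marked writes to the same block, let them execute these writes consecutively.
3. If some unexecuted node of minimum depth is not held, wait until the scheduler gives out a node.
4. Let all currently held nodes be executed.

When Rules 1 and 2 do not apply, at most $q$ cores are busy, so some core is idle. By promptness the wait in Rule 3 ends. Hence the program runs to completion.

Each use of Rule 4 executes all remaining nodes of minimum depth. It is therefore used at most $T_\infty$ times, and it executes at most $qT_\infty$ marked writes in total. All other marked writes are executed in pairs by Rule 2. The second node of each pair incurs a miss, since the first invalidates all other copies of the block. Halving the number of these writes gives the bound. ∎

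By race-freedom, the two writes in a pair go to different cells, so the sharing is false sharing.

As a first application, let $\mathcal F$ be the output array, with $p=2$ and input size $\Theta(M)$. The lemma gives $(B-4T_\infty)/8$ misses. At this size the sequential bounds for scans, transposition, Strassen's algorithm and FFT are $O(M/B)$. So programs of polylogarithmic span need $\Gamma(B)=\Omega(B^2)$, and the requirements in [4] for these four are optimal up to logarithmic factors.

### 3.2 Writes in a Cache-Oblivious Product

Consider the sequential execution of a $K$-efficient classical program.

**Lemma 3.2.** *For each integer $M$ with $K^2\le M\le n^2$, the execution can be cut into $t\le 2Kn^3/M^{3/2}$ segments with the following property. Any set of products from one segment that belong to at most $z$ pairs $(i,j)$ has size at most $3M\sqrt z$.*

*Proof.* Use block size 1 and cache size $M$. End a segment after the node that brings its miss count to at least $M$. Then $t\le Kn^3/M^{3/2}+1\le 2Kn^3/M^{3/2}$.

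A segment touches at most $2M+3\le3M$ addresses. Each input entry that it uses is stored in one of them when the segment starts. So it uses at most $3M$ entries of $X$ and at most $3M$ entries of $Y$.

The Loomis–Whitney inequality [14] bounds the size of a finite subset of $\mathbb Z^3$ by the square root of the product of the sizes of its three coordinate-plane projections. Here this gives $\sqrt{3M\cdot3M\cdot z}$. ∎

At any moment after a product is formed, its *carrier* is the cell written by the latest executed node of its chain. That value is either the output or is still to be read. Hence the carrier is live, and products of different pairs $(i,j)$ have different carriers.

**Lemma 3.3.** *Let $\mathcal F$ contain the global arrays. Suppose that at most $S'\ge1$ cells outside $\mathcal F$ are live at any moment of the sequential execution. Then*
$$W(\mathcal F)\ge \frac{n^3}{900K^2\sqrt{S'}}.$$

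*Proof.* Let $M=\lceil144K^2S'\rceil\le145K^2S'$. If $M>n^2$, the claimed bound is less than $n^2$, and the writes to $Z$ suffice. Otherwise apply Lemma 3.2, and classify each product by its carrier at the end of its segment.

In each segment, the products carried outside $\mathcal F$ belong to at most $S'$ pairs. Their total number is at most
$$t\cdot3M\sqrt{S'}\le6Kn^3\sqrt{S'/M}\le n^3/2 .$$

Let segment $u$ make $W_u$ writes to $\mathcal F$. Its remaining products belong to at most $W_u$ pairs. By Cauchy–Schwarz,
$$n^3/2\le\sum_u3M\sqrt{W_u}\le3M\sqrt{t\,W(\mathcal F)} .$$
Thus $W(\mathcal F)\ge n^6/(36M^2t)\ge n^3/(72K\sqrt M)$, and $72\sqrt{145}<900$. ∎

*Proof of Theorem 3.1.* Apply Lemmas 3.1 and 3.3 to two sets of arrays. For the three global arrays, $H(\mathcal F)=3n^2$ and we can take $S'=S$. For all arrays of length at least $B$, we have $3n^2\le H(\mathcal F)\le hn^2$ and can take $S'=\lambda B$. The larger of the two resulting bounds implies the theorem. ∎

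## 4 Matching Algorithms under PWS

### 4.1 The Algorithms

Let $n\ge2$, $a$, $\sigma$ and $\rho$ be powers of two with $\rho\le\sigma\le n/a$. Put $k(m)=\min\{n,am\}$.

In the program $\mathrm{MM}(a,\sigma,\rho)$, a *call of side $m$* multiplies an $m\times k(m)$ part of $X$ by a $k(m)\times m$ part of $Y$. It delivers the result to an $m\times m$ destination. The first delivery to a cell assigns it, and later ones add to it. The root call has side $n$ and destination $Z$. A call proceeds as follows.

- If $m>n/a$, it makes four parallel calls of side $m/2$, one for each quadrant of its destination.
- If $\sigma<m\le n/a$, it makes two successive rounds of four such calls.
- If $1<m\le\sigma$, it declares a local array holding two $m\times m$ matrices, and makes eight calls that fill their quadrants. These run in one round if $m>\sigma/\rho$, and in two rounds of four otherwise. A parallel *addition* then delivers the sum of the two matrices.
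- If $m=1$, it computes its inner product sequentially in a local scalar and delivers it.

Rounds and additions use complete binary fork trees. Each call and each fork has a frame of $O(1)$ control words, accessed $O(1)$ times. Depth-n-MM is $\mathrm{MM}(1,n,1)$, and the in-place algorithm is $\mathrm{MM}(1,1,1)$.

**Data Layout.** $Z$ and the local matrices use the bit interleaved (BI) layout, which stores the four quadrants one after another, recursively. $X$ is stored as $a$ consecutive strips of $n/a$ rows. Each strip is a BI matrix of side $n/a$ whose entries are runs of $a$ elements of a row. $Y$ is stored in the same way by columns. For $a=1$ this is the usual BI layout. The operands and destination of a call are then three ranges of consecutive cells.

Caches use LRU. Each stolen task starts a new execution stack, and distinct stacks and global arrays share no blocks. For now we also give each local array its own blocks on its stack, as the space allocation property of [4, Section 2.2] permits. Section 4.4 removes this assumption for the miss count.

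**Theorem 4.1.** *$\mathrm{MM}(a,\sigma,\rho)$ has $T_\infty=O(n)$, $\lambda=O(\log n)$, $S=O(\sigma^2+\log n)$ and $H=O(\rho n^2\log2\sigma)$. There is an integer constant $c_0\ge4$ such that, if $M\ge c_0B^2$ and $n^2\ge Mp$, every execution under PWS incurs*
$$O\!\left(\frac{\sqrt a\;n^3}{B\sqrt M}+E\right)$$
*misses, where we may take*

*(i) $E=\dfrac{pnB\log^2n}{a\min\{\sigma,\rho\sqrt B\}}$ in general;*

*(ii) $E=pn\sqrt B$ for Depth-n-MM;*

*(iii) $E=(n^3B/M)\log M$ for the in-place algorithm.*

*If each local array has its own blocks, the block wait cost of Depth-n-MM obeys the same bound with $E=pn\sqrt B\log 2B$.*

The proof shows that the sequential execution costs only the first term, so $K=O(\sqrt a)$. Thus (i) matches the main term of Theorem 3.1 up to polylogarithmic factors.

### 4.2 Split Tasks

Calls of equal side have isomorphic dags. The calls of side $m$ therefore start at $N_m$ distinct depths, where
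$$N_m=\begin{cases}n/k(m)&\text{if } m\ge\sigma,\\ n/(a\sigma)&\text{if }\sigma/\rho\le m\le\sigma,\\ n/(a\rho m)&\text{if } m\le\sigma/\rho.\end{cases}$$
In all cases $N_m\le n/k(m)\le n/m$. Sums over $m$ and $r$ below range over powers of two.

The span is $O(aN_1+\sum_mN_m\log2m)=O(n)$. At most $\rho(n/m)^2$ calls of side $m$ are pairwise parallel. Apart from its subcalls, each uses $O(m^2)$ local words if $m\le\sigma$, and $O(1)$ otherwise. This gives the bound on $H$. The bounds on $S$ and $\lambda$ are immediate.

A *piece* is a call or a subtree of an addition. The *length* of such a subtree is the number of cells it delivers. A piece is *split* if a task forked inside it is stolen. A *unit* is a maximal unsplit piece, and one core executes it without interruption. The next lemma follows the counting of usurpers in [4, Section 4.2.1].

**Lemma 4.1.** *At most $pN_m$ calls of side $m$ are split. For each $r$, at most $pN_m$ pieces of length $r$ in their additions are split.*

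*Proof.* Consider the pieces of one such kind that start at the same depth $d$. They are disjoint. The first task stolen from inside any of them has depth greater than $d$. By (P2), all of them have started by then. None was split earlier, so each unfinished one occupies a core of its own. Only these, at most $p$ of them, can ever be split. ∎

A split piece has at most nine child pieces and $O(1)$ nodes of its own. These nodes incur $O(\sum_m pN_m\log2m)=O(pn)$ misses in total. This is within the claimed bound, because
$$pn\le n^3/M\le n^3/(B\sqrt M).$$
It remains to bound the misses of the units.

### 4.3 Cache Misses

We first charge each unit the misses it would incur running alone from an empty cache.

A call of side $m$ touches $O(m\,k(m)/B+\log2m)$ blocks, since its stack space is reused. Fix a small constant $\gamma>0$. Let $m_0$ be the largest power of two with $m_0k(m_0)\le\gamma M$, or let $m_0=1$ if there is none. Since $n^2\ge M$, we have $m_0<n$ and $m_0k(m_0)\ge\gamma M/4$. Hence $m_0=\Omega(\sqrt{M/a})$. Also $m_0\le\sqrt M$.

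For large enough $c_0$, a call of side $m\le m_0$ either fits in cache or is a single inner product. In both cases it costs $O(m\,k(m)/B+\log2m)$. An addition piece of length $r$ costs $O(r/B+\log2r)$, as we see by dividing it into maximal subtrees of length at most $\gamma M$.

Charge $O(m\,k(m)/B)$ to every call of side $m\ge m_0$. For these sides the charge also dominates $\log2m$. There are $n^3/(m^2k(m))$ calls of side $m$, so the total charge is
$$O\!\left(\sum_{m\ge m_0}\frac{n^3}{Bm}\right)=O\!\left(\frac{\sqrt a\,n^3}{B\sqrt M}\right).$$
This pays for all units that are calls of side at least $m_0$. It also pays the $r/B$ terms for addition units in calls of side greater than $m_0$.

The other linear terms belong to split calls of side at most $m_0$. By Lemma 4.1 they sum to
$$O\!\left(\sum_{m\le m_0}pN_m\frac{m\,k(m)}B\right)=O\!\left(\frac{pn\sqrt M}{B}\right)=O\!\left(\frac{n^3}{B\sqrt M}\right).$$
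The remaining logarithmic terms sum to $O(\sum_mpN_m\log^22m)=O(pn)$.

### 4.4 Block Misses

Besides the read-only inputs and its own local arrays, a unit accesses $O(1)$ control words and at most three ranges of consecutive cells. No other core accesses these ranges while the unit runs. So the only blocks of the unit that can be invalidated are those holding the control words and those at the ends of the ranges. We count every access to them as a miss. The number of such accesses is

- $O(\min\{B,r\})$ for an addition piece of length $r$;
- $O(\min\{B,m^2\})$ for a call of side $m\le\sigma$;
- $O(B\,k(m)/(a\sigma))$ for a call of side $m>\sigma$, since each destination cell receives $k(m)/(a\sigma)$ deliveries.

If the root is unsplit there are no invalidations. Otherwise let $\nu_m$ be the number of split calls of side $m$, and charge each unit to its parent piece. By Lemma 4.1 the total is of order
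$$\sum_{1<m\le\sigma}pN_m\sum_{r\le m^2}\min\{B,r\}\;+\;\sum_{m>\sigma}\nu_m\frac{B\,k(m)}{a\sigma}.\tag{1}$$

*Proof of Theorem 4.1.* (i) Let $\Phi=nB/(a\min\{\sigma,\rho\sqrt B\})$. For $m\le\sigma$ we have $N_m\min\{B,m^2\}\le\Phi$. For $m>\sigma$ we have $\nu_m\le pn/k(m)$. Hence (1) is $O(p\Phi\log^2n)$.

(ii) Here $N_m=n/m$, and (1) is of order
$$\sum_{m\le\sqrt B}pnm+\sum_{m>\sqrt B}\frac{pnB}{m}\log\frac{2m^2}{B}=O(pn\sqrt B).$$

(iii) Only the second sum in (1) is present. Use $\nu_m\le pn/m$ for $m\le\sqrt M$, and $\nu_m\le(n/m)^3$ for larger $m$. This gives $O(pnB\log M+n^3B/M)$, and $p\le n^2/M$.

Next consider the block wait cost of Depth-n-MM. The wait of a task on a block is at most the number of transfers of that block while the task runs [4, Section 2.2]. The split calls of side $m$ and their additions have $O(pN_m\log2m)$ child units. Each end block of such a unit belongs to a single array of length $O(m^2)$, whose cells are accessed $O(1)$ times each. So the unit waits for $O(\min\{B,m^2\})$ transfers. Control frames are transferred $O(1)$ times each. Summing over $m$ gives $O(pn\sqrt B\log2B)$.

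Finally, suppose local arrays are packed contiguously on the stacks, as in [4, Section 3.3]. The estimates of Section 4.3 are unaffected. The first stack block of a unit may now also hold cells of enclosing arrays. Each write to that block by another core has already been counted. It causes at most one further miss, because only one unit at a time runs on a given stack. So (i)–(iii) still hold. ∎

### 4.5 Tall Cache Requirements

Call a program *optimal above $\Gamma$* if every execution with $M\ge\Gamma(B)$ and $n^2\ge Mp$ incurs $O(n^3/(B\sqrt M))$ misses. In the next two corollaries, programs are classical with $T_\infty=\tilde O(n)$ and $\lambda=\tilde O(1)$. The lower bounds hold for each prompt scheduler, and the upper bounds hold for PWS.

**Corollary 4.1.** *If a program is optimal above $\Gamma$, then $\Gamma(B)=\tilde\Omega(B^3)$ if $H=\tilde O(n^2)$, and $\Gamma(B)=\tilde\Omega(B^4)$ if it is in place. For Depth-n-MM the least such $\Gamma$ is $\Theta(B^3)$. For $\mathrm{MM}(1,1,1)$ it is $O(B^4\log^22B)$.*

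*Proof.* The upper bounds follow from Theorem 4.1(ii) and (iii), using $p\le n^2/M$.

For the lower bounds, the case $B=p=1$ shows that $K=O(1)$. We may assume $B\le\Gamma(B)\le B^4$. Take $p=2$, $M=\Gamma(B)$ and $2M\le n^2<8M$. Optimality allows $O(n^2/B)$ misses. Theorem 3.1 forces $\tilde\Omega(n\sqrt B)-\tilde O(n)$ misses in the first case and $\tilde\Omega(nB)-\tilde O(n)$ in the second. Since $\log n=O(\log B)$, we get $n=\tilde\Omega(B^{3/2})$ and $n=\tilde\Omega(B^2)$ respectively.

For Depth-n-MM, apply Lemma 3.1 to the local arrays of the calls of side $m$, where $B\le m^2<4B$. Here $H(\mathcal F)=2n^2$ and $W(\mathcal F)=2n^3/m$. For large $B$ this gives $\Omega(n\sqrt B)$ misses with no logarithmic loss, so $M=\Omega(B^3)$. ∎

A program can reduce false sharing by giving up some sequential cache efficiency. The next corollary determines the best compromise under the standard tall cache assumption.

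**Corollary 4.2.** *Let $2c_0B_*^2\le n^2$. Let $R\ge1$ be the least factor such that a program incurs at most $Rn^3/(B\sqrt M)$ misses whenever $B\le B_*$, $M\ge c_0B^2$ and $n^2\ge Mp$. The program and its input layout may depend on $B_*$. The best possible $R$ is $\tilde\Theta(B_*^{1/6})$ with $H=\tilde O(n^2)$, and $\tilde\Theta(B_*^{1/3})$ in place.*

*Proof.* Such a program has $K=O(R)$. Take $B=B_*$, $M=c_0B^2$ and $p=\lfloor n^2/M\rfloor$. Then $O(Rpn)$ misses are allowed. Theorem 3.1 gives $R^3=\tilde\Omega(\sqrt{B_*})$ in the first case and $R^3=\tilde\Omega(B_*)$ in the second.

Conversely, with $\rho=1$, Theorem 4.1(i) gives the factor $\tilde O(\sqrt a+B/(a\min\{\sigma,\sqrt B\}))$. Take $a=\Theta(B_*^{1/3})$ and $\sigma=n/a$ in the first case. Take $a=\Theta(B_*^{2/3})$ and $\sigma=1$ in the second. ∎

## 5 The Logarithmic Factor in Space

Depth-n-MM spends $\Theta(n^2)$ space on each of $\log n$ array lengths. Another program might try to use the different lengths at different times. We rule this out for the following class, which contains all the programs of Section 4.

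**Definition 5.1.** A program is *geometric* if there is a constant $\kappa$ such that $\lambda\le\kappa\log n$ and the following holds. In each chain of nested local arrays, the lengths greater than $\kappa$ are non-increasing from the outside in, and at most $\kappa$ of them lie in any interval $[2^j,2^{j+1})$.

**Theorem 5.1.** *Consider a geometric, $O(1)$-efficient classical program with $T_\infty=O(n^{4/3})$. Suppose that under some prompt scheduler, every execution on two cores with $c_0B^2\le M\le n^2/2$ incurs $O(n^3/(B\sqrt M)+n\sqrt B)$ misses. Then $H=\Omega(n^2\log n)$.*

Throughout this section we assume these hypotheses, that $n$ is large, and that $H\le n^3$. *Class $j$* consists of the arrays, local or global, with length in $[2^j,2^{j+1})$. For $2^j>\kappa$, a nested chain contains at most $\kappa+3$ of them.

For an array $A$, let $w(A)$ be the number of products in its scope and $W(A)$ the number of writes to it. Define
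$$\Psi_j=\sum_{A\text{ in class }j}\sqrt{w(A)\,W(A)} .$$

We bound $\Psi_j$ from above by a length–area argument, using two random descents of the parse tree. Both ignore subtrees that contain no products. The first descent enters both children of a parallel composition. At a series composition it enters one child, chosen with probability proportional to its number of products. The second descent exchanges the roles of series and parallel.

Let $y(A)$ and $x(A)$ be the probabilities that the first and second descent, respectively, reach the declaration of $A$. Multiplying along the path from the root gives
$$x(A)\,y(A)=w(A)/n^3 .$$
Put $h_j=\sum_{A\text{ in class }j}y(A)|A|$. The arrays reached by the first descent are pairwise nested or parallel, so
$$\sum_jh_j\le H.\tag{2}$$

**Lemma 5.1.** *Let $2^j\ge n^{0.7}$ and $B_j=\min\{2^j,2^{\lfloor0.9\log n\rfloor}\}$. Then $\Psi_j^2=O(n^4h_j/\sqrt{B_j})$.*

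*Proof.* Let $\mathcal F$ be the set of class $j$ arrays reached by the second descent. No two of them are parallel, so $H(\mathcal F)=O(2^j)$.

With $p=2$, $M=\lfloor n^2/2\rfloor$ and $B=B_j$, both the miss count and the span are $O(n\sqrt{B_j})$. Lemma 3.1 therefore gives $W(\mathcal F)=O(n2^j/\sqrt{B_j})$ for every outcome of the descent. Taking expectations, the same bound holds for $\sum_Ax(A)W(A)$, summed over class $j$. By Cauchy–Schwarz,
$$\Psi_j^2\le n^3\Big(\sum_Ay(A)\Big)\Big(\sum_Ax(A)W(A)\Big)\le n^3\cdot\frac{h_j}{2^j}\cdot O\!\left(\frac{n2^j}{\sqrt{B_j}}\right).\qquad∎$$

**Lemma 5.2.** *For each integer $i$ with $n^{0.7}\le2^i\le n^{0.8}$, there is a class $j\ge i$ with*
$$\Psi_j^2=\Omega\!\left(\frac{n^6}{2^{i/2}(j-i+1)^6}\right).$$

*Proof.* Call an array *long* if its length is at least $2^i$, and *short* otherwise. Apply Lemma 3.2 with $M=C2^i$, where $C$ is a large integer constant.

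The *checkpoints* of a segment are its end, and each moment in it just before the allocation of a long array that outlives the segment. The *home* of a product is the array holding its carrier at the first checkpoint after the product is formed.

We first bound the products with short homes. A segment has at most $\lambda$ checkpoints other than its end. At each of these, every live local array encloses a long one, so it is either long or of length at most $\kappa$. At the end of the segment, the live short arrays have total length $O(2^i+\log n)$. Thus the products of a segment that have short homes belong to $O(2^i+\log^2n)=O(2^i)$ pairs. Over all segments they number $O(tM2^{i/2})=O(n^3/\sqrt C)$, which is at most $n^3/2$ for large $C$.

At least $n^3/2$ products therefore have long homes. Since $\sum_{r\ge1}r^{-2}<2$, some class $j\ge i$ contains the homes of
$$P\ge \frac{n^3}{4(j-i+1)^2}$$
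products.

A long home $A$ outlives the segment. Indeed, either the checkpoint is the end of the segment, or $A$ encloses the array about to be allocated. Moreover, $A$ was allocated before the product was formed, since otherwise its allocation would have given an earlier checkpoint. So the product lies in the scope of $A$.

Let $P(A,u)$ count the products of segment $u$ with home $A$, and let $W(A,u)$ count the writes to $A$ in that segment. We have shown that $\sum_uP(A,u)\le w(A)$. Lemma 3.2 gives $P(A,u)\le3M\sqrt{W(A,u)}$. Within class $j$, at most $(\kappa+3)t$ of the numbers $P(A,u)$ are nonzero. By Cauchy–Schwarz and then convexity,
$$\Psi_j\ge\sum_{A,u}\sqrt{P(A,u)W(A,u)}\ge\frac1{3M}\sum_{A,u}P(A,u)^{3/2}\ge\frac{P^{3/2}}{3M\sqrt{(\kappa+3)t}} .$$
Squaring and using $M^2t=O(n^32^{i/2})$ proves the lemma. ∎

*Proof of Theorem 5.1.* For each $i$ in Lemma 5.2, take the class $j=j(i)$ that it provides. Since $H\le n^3$, we have $j\le3\log n$, and hence $\log B_j-i\ge(j-i)/30$. Lemmas 5.1 and 5.2 give
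$$h_j=\Omega\!\left(n^2\,\frac{2^{(j-i)/60}}{(j-i+1)^6}\right)=\Omega\big(n^2(j-i+1)\big).$$
If a class $j$ is chosen for $r$ values of $i$, the smallest of them has $j-i+1\ge r$, so $h_j=\Omega(rn^2)$. There are $\Omega(\log n)$ values of $i$, and (2) completes the proof. ∎

## 6 Discussion

### 6.1 Space on a Bounded Number of Cores

The method of Theorem 3.1 does not need a space bound for arbitrarily many cores. Suppose only that every schedule on $P$ cores uses space at most $hn^2$. Let $\mathcal F$ consist of the global arrays and all local arrays whose length is at least $B$ and exceeds $hn^2/P$.

Any $P$ or fewer arrays with nested or parallel scopes can be made live together on $P$ cores. So $\mathcal F$ cannot contain $P$ such local arrays, and it follows that $H(\mathcal F)\le hn^2$. The theorem then holds with $\sqrt{\lambda B}$ replaced by $\sqrt{\lambda\max\{B,hn^2/P\}}$.

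### 6.2 Scope of the Lower Bounds

Our bounds concern the number of misses under worst-case timing. They limit any guarantee that is independent of timing, as the miss bounds of [4] are. They are not lower bounds on running time, and they do not describe synchronous executions.

A scheduler that refuses to distribute small tasks, as suggested in [4, Section 5.1], is not prompt and is not covered. Neither are heap-allocated structures whose layout depends on the schedule, or coherence protocols that allow several simultaneous writers. Theorems 3.1 and 5.1 do not cover Strassen-like algorithms, although Lemma 3.1 does.

## 7 Conclusion

For classical fork-join programs of near-linear span and polylogarithmic nesting depth, the exponent 4 in the tall cache requirement of [4] can be lowered to 3 in near-linear space, and no further. It cannot be lowered at all in place. Among geometric programs, the space used by Depth-n-MM is optimal for its miss bound, up to a constant factor.

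Two questions remain for the block wait cost of Depth-n-MM. We do not know whether its extra factor of $\log B$ is needed, or whether our bound holds when local arrays are packed on the stack.

## References

[1] G. E. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.

[2] J. E. Burns and N. A. Lynch. Bounds on shared memory for mutual exclusion. *Information and Computation*, 107(2), 1993.

[3] E. Carson, J. Demmel, L. Grigori, N. Knight, P. Koanantakool, O. Schwartz and H. V. Simhadri. Write-avoiding algorithms. In *Proc. IPDPS*, 2016.

[4] R. Cole and V. Ramachandran. Efficient resource oblivious algorithms for multicores. arXiv:1103.4071, 2011.

[5] R. Cole and V. Ramachandran. Analysis of randomized work stealing with false sharing. arXiv:1103.4142, 2011.

[6] R. Cole and V. Ramachandran. Bounding cache miss costs of multithreaded computations under general schedulers. arXiv:1705.08350, 2017.

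[7] C. Dwork, M. Herlihy and O. Waarts. Contention in shared memory algorithms. *Journal of the ACM*, 44(6), 1997.

[8] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. In *Proc. FOCS*, 1999.

[9] M. Frigo and V. Strumpen. The cache complexity of multithreaded cache oblivious algorithms. In *Proc. SPAA*, 2006.

[10] Y. Gu, Z. Napier and Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.

[11] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *Proc. STOC*, 1981.

[12] D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *Journal of Parallel and Distributed Computing*, 64(9), 2004.

[13] T. Kaler, W. Kuszmaul, T. B. Schardl and D. Vettorel. Cilkmem: algorithms for analyzing the memory high-water mark of fork-join parallel programs. In *Proc. APoCS*, 2020.

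[14] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.
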